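# A reweighted quasi-Newton penalty barrier method and the analytic center of degenerate convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand's quasi-Newton penalty barrier method has bounded penalty parameters under the Slater condition, and converges to a center of the primal-dual optimal set when strict complementarity also holds. We remove both conditions by giving each constraint an adaptive barrier weight and solving the barrier problems to a relative accuracy. For convex data with locally Lipschitz gradients and a nonempty compact solution set, the penalty parameters are bounded if and only if a Lagrange multiplier exists. In that case every limit point is a center, provided a threshold in the weight formula lies below a constant that depends on the problem. For analytic, semialgebraic or strictly complementary problems, a fixed schedule of thresholds suffices. Under Armand's strong convexity assumption, these conclusions give convergence of the whole sequence. Some proviso is unavoidable: a method based on local information that finds the analytic center of every strictly complementary problem must diverge on some $C^\infty$ problem.

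**Key words.** Analytic center, BFGS algorithm, convex programming, exact penalty, interior point method, strict complementarity.

**AMS subject classification.** 65K05, 90C25, 90C51, 90C53, 90C60.

## 1 Introduction

This paper deals with the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\le 0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and the components of $c:\mathbb R^n\to\mathbb R^m$ are convex and differentiable. Building on [2, 3], Armand [1] solves (1.1) from an arbitrary starting point by applying a primal-dual BFGS interior point method to

$$\min f(x)+\sigma^\top s\quad\text{subject to}\quad c(x)\le s,\ \ s\ge 0. \tag{1.2}$$

The penalty vector $\sigma$ may be raised between two barrier problems. His analysis assumes Lipschitz gradients and a Lagrangian that is strongly convex for some multiplier, and it has two main conclusions.

- Under the Slater condition, $\sigma$ is eventually constant and the limit points are primal-dual solutions [1, Theorems 4.5 and 4.7].
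- If strict complementarity also holds and the tolerances are $o(\mu)$, where $\mu$ is the barrier parameter, the iterates converge to the *center*. This is the pair formed by the analytic center of the primal optimal set and the $\sigma$-center of the dual one [1, Theorem 4.10].

We obtain these conclusions without the Slater condition and without strict complementarity, and we relax the strong convexity assumption. Our barrier problem is to minimize

$$\varphi(x,s):=f(x)+\frac\nu2\|x\|^2+\sigma^\top s-\mu\sum_{i=1}^m\omega_i\log\big(s_i-c_i(x)\big)-\mu\sum_{i=1}^m\log s_i. \tag{1.3}$$

The term in $\nu$ is needed only when strong convexity is missing. The essential change is in the weights. They are computed from the previous outer iterate $(x,s,\lambda)$ and a threshold $\delta>0$:

$$\omega_i=\min\Big(1,\sqrt{(s_i-c_i(x)+\lambda_i)/\delta}\Big). \tag{1.4}$$

A constraint whose slack and multiplier both tend to zero does not appear in the definition of the center, yet its barrier term can displace the central path. Formula (1.4) drives the weights of these constraints to zero. The square root prevents the other weights from collapsing with them.

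Our results are as follows. For simplicity we describe them here for a problem with a nonempty compact solution set.

1. The penalty parameters are bounded if and only if a multiplier exists (Theorem 4.3), and the number of updates then has an explicit bound (Proposition 4.2). With tolerances $o(\mu)$, the equivalence also holds for the unmodified algorithm of [1].
2. When a multiplier exists, every limit point is a center as soon as $\delta\le\delta^*$, where $\delta^*>0$ depends on the problem but not on the run. A schedule $\delta\to0$ fixed in advance gives the same conclusion for strictly complementary problems and for analytic, semialgebraic and log-exp data (Theorem 4.7). The center is unique under the assumptions of [1], so the whole sequence then converges.
3. With a fixed $\delta$ that is too large, the iterates approach the maximizers of an explicit concave potential instead (Theorem 4.8).
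4. No method using local information, even a randomized one, converges to the analytic center on all problems that satisfy the hypotheses of [1, Theorem 4.10] other than strict complementarity (Theorem 5.1).

Unbounded solution sets are covered too, with a quadratic term added to the definition of the center.

We now compare with earlier work. For another penalty barrier scheme, with a single penalty parameter, De Marchi and Themelis [6, Section 4.3] show in the convex case that the parameter is eventually constant when a KKT point exists and the iterates are bounded. The scalar version of our first result is therefore close to theirs. We also treat the componentwise rule of [1], prove boundedness of the iterates, and count the updates. Haeser, Hinder and Ye [11] obtain bounded multipliers and maximal complementarity without constraint qualification, for sequences whose convergence is assumed.

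Convergence of the central path to the analytic center under strict complementarity goes back to McLinden [15], and we use his inequality. Monteiro and Zhou [16] describe limits of the path for analytic data. In general the path can oscillate, even for $C^\infty$ data [10], and in semidefinite programming it can converge to a point other than the analytic center [12]. Convergence without strict complementarity is known for proximal methods [19] and, under polyhedral constraints, for barriers that are finite on the boundary [14], but the limit need not be the analytic center. To our knowledge, results 2 and 4 are new.

Several ingredients are borrowed. Separate barrier parameters for the constraints are used for other purposes in [4]. Comparing a residual with a slowly vanishing threshold is the idea behind the identification functions of [9]. The proof of Theorem 4.8 is a minorize-maximize argument [13], and that of Theorem 5.1 uses a resisting oracle in the sense of [17].

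Section 2 fixes the notation and assumptions. Section 3 treats a single barrier problem, and Section 4 analyzes the outer iterations. Section 5 contains the impossibility result. The proofs for the inner iterations, which adapt those of [1, 2], are in the appendices.

## 2 Notation and assumptions

Inequalities and minima of vectors are taken componentwise, $\|\cdot\|$ is the Euclidean norm, and $e$ is the vector of ones. The columns of $\nabla c(x)$ are the gradients $\nabla c_i(x)$, and $\ell(x,\lambda):=f(x)+\lambda^\top c(x)$. The set of KKT pairs is

$$\Omega:=\{(x,\lambda):\nabla_x\ell(x,\lambda)=0,\ c(x)\le0,\ \lambda\ge0,\ \lambda^\top c(x)=0\}.$$

When it is nonempty, $\Omega=\operatorname{opt}(P)\times\operatorname{opt}(D)$ is the product of the closed convex sets of solutions and of multipliers [18, Section 28]. We then put

$$B:=\{i:c_i(x)<0\text{ for some }x\in\operatorname{opt}(P)\},\qquad N:=\{i:\lambda_i>0\text{ for some }\lambda\in\operatorname{opt}(D)\}.$$

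These sets are disjoint. Let $E:=B\cup N$, and let $T$ be the set of remaining indices. *Strict complementarity* means that $T=\emptyset$.

**Assumption 2.1** The functions $f$ and $c_i$ are convex and differentiable on $\mathbb R^n$, with locally Lipschitz gradients.

We shall refer to two further properties.

- **(S)** The function $\ell(\cdot,\hat\lambda)$ is strongly convex for some $\hat\lambda$, which can be taken nonnegative.
- **(C)** The function $h:=\max(f,c_1,\dots,c_m)$ has bounded level sets.

Property (S) is assumed throughout [1]. It implies (C), because $\ell(\cdot,\hat\lambda)\le(1+e^\top\hat\lambda)h$. By convexity, (C) gives $h(x)\ge a_1\|x\|-a_2$ for some $a_1>0$ and $a_2$. A feasible problem satisfies (C) exactly when its solution set is nonempty and compact; this follows from [18, Corollary 8.7.1].

At outer iteration $j$ we use $\nu=\kappa^j\mu^j$ in (1.3).

**Assumption 2.2** One of the following holds:

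- (a) property (S) is satisfied and $\kappa^j=0$ for all $j$;
- (b) property (C) is satisfied and $0<\kappa^j\to0$;
- (c) $\kappa^j$ is a positive constant.

Choice (c) is available for every problem. We write $\kappa:=\lim\kappa^j$ and $\bar\kappa:=\sup\kappa^j$.

## 3 Solving the weighted barrier problem

In this section $\sigma>0$, $\mu>0$, $\omega\in(0,1]^m$ and $\nu\ge0$ are fixed. Let $L(x,\lambda):=\ell(x,\lambda)+\frac\nu2\|x\|^2$. For $z=(x,s,\lambda)$, define three vectors of $\mathbb R^{2m}$,

$$u:=(s-c(x),\,s),\qquad v:=(\lambda,\,\sigma-\lambda),\qquad \pi:=\mu(\omega,e),$$

and let $U:=\operatorname{diag}(u)$ and $V:=\operatorname{diag}(v)$. The iterates stay in the nonempty open set $\mathcal Z_\sigma:=\{z:u>0,\ v>0\}$, where the optimality conditions for (1.3) read

$$\nabla_xL(x,\lambda)=0,\qquad Uv=\pi. \tag{3.1}$$

For a direction $d=(d^x,d^s,d^\lambda)$, put $d^u:=(d^s-\nabla c^\top d^x,\,d^s)$ and $d^v:=(d^\lambda,-d^\lambda)$. Given a symmetric positive definite matrix $M$, the quasi-Newton direction solves

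$$Md^x+\nabla c\,d^\lambda=-\nabla_xL,\qquad Vd^u+Ud^v=\pi-Uv. \tag{3.2}$$

We use the weighted form of the merit function of [1, 2], with a constant $\tau>0$:

$$\psi(z):=\varphi(x,s)+\tau\sum_{l=1}^{2m}\big(u_lv_l-\pi_l\log(u_lv_l)\big).$$

**Proposition 3.1** *For $z\in\mathcal Z_\sigma$, system (3.2) has a unique solution $d$, and*

$$-\nabla\psi(z)^\top d=(d^x)^\top Md^x+(d^u)^\top U^{-1}Vd^u+\tau\sum_{l=1}^{2m}\frac{(\pi_l-u_lv_l)^2}{u_lv_l}. \tag{3.3}$$

*This quantity is positive unless $d=0$, in which case $z$ solves (3.1).*

See Appendix A for the proof. Fix a constant $\zeta\in(0,\frac12)$.

ALGORITHM $\mathrm W_{\sigma,\pi}$ (one inner iteration).

1. Solve (3.2), and stop if $d=0$.
2. Let $\alpha$ be the largest of $1,\frac12,\frac14,\dots$ such that $z_+:=z+\alpha d$ lies in $\mathcal Z_\sigma$ and $\psi(z_+)\le\psi(z)+\zeta\alpha\nabla\psi(z)^\top d$.
3. Put $\Delta:=x_+-x$ and $\gamma:=\nabla_xL(x_+,\lambda_+)-\nabla_xL(x,\lambda_+)$. Keep $M$ if $\Delta=0$. Otherwise replace it with
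$$M-\frac{M\Delta\Delta^\top M}{\Delta^\top M\Delta}+\frac{\gamma\gamma^\top}{\gamma^\top\Delta}.$$

**Proposition 3.2** *Let Assumption 2.1 hold, and suppose that $\nu>0$ or that (S) holds. From any $z\in\mathcal Z_\sigma$ and any symmetric positive definite $M$, Algorithm $\mathrm W_{\sigma,\pi}$ is well defined. Either it stops at a solution of (3.1), or its iterates are bounded and have a subsequence along which $\nabla_xL\to0$ and $Uv\to\pi$.*

See Appendix B for the proof.

## 4 Overall algorithm

Assumptions 2.1 and 2.2 are in force throughout this section. The algorithm uses:

- a vector $\underline\sigma>0$;
- barrier parameters $\mu^j>0$ decreasing to zero;
- tolerances $\theta^j\in(0,\frac12]$ tending to zero;
- nonincreasing thresholds $\delta^j>0$.

It starts with $\sigma^1\ge\underline\sigma$ and $\omega^1=e$. We write $w^j:=s^j-c(x^j)$ and $t^j:=w^j+\lambda^j$.

ALGORITHM W (outer iteration $j$).

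1. With parameters $\sigma^j$, $\mu^j$, $\omega^j$ and $\nu=\kappa^j\mu^j$, run Algorithm $\mathrm W_{\sigma,\pi}$ until it reaches $z^j=(x^j,s^j,\lambda^j)\in\mathcal Z_{\sigma^j}$ such that, for all $i$,
$$\begin{aligned}(1+\|x^j\|)\,\|\nabla_x\ell(x^j,\lambda^j)+\kappa^j\mu^jx^j\|&\le\theta^j\mu^j,\\ |w_i^j\lambda_i^j-\mu^j\omega_i^j|&\le\theta^j\mu^j\omega_i^j,\\ |s_i^j(\sigma_i^j-\lambda_i^j)-\mu^j|&\le\theta^j\mu^j.\end{aligned}\tag{4.1}$$
2. Call $i$ *flagged* if $\sigma_i^j<\lambda_i^j+\underline\sigma_i$. If no index is flagged, set $\sigma^{j+1}:=\sigma^j$. Otherwise choose $\sigma^{j+1}\ge\sigma^j$ with $\sigma_i^{j+1}\ge1.1\,\sigma_i^j$ for every flagged $i$.
3. Set $\omega_i^{j+1}:=\min\big(1,\sqrt{t_i^j/\delta^j}\big)$ for all $i$.

Step 1 is finite by Proposition 3.2, and $z^j$ is an admissible starting point for the next outer iteration. Step 2 includes both the componentwise and the scalar rule of [1]. From the last line of (4.1),

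$$s_i^j>\frac{\mu^j}{2\underline\sigma_i}\ \text{ if $i$ is flagged},\qquad s_i^j\le\frac{3\mu^j}{2\underline\sigma_i}\ \text{ otherwise}. \tag{4.2}$$

### 4.1 The penalty parameters

In this subsection the only property of the weights that we use is $0<\omega^j\le e$. Define

$$R^j(x):=(1+\theta^j)(m+e^\top\omega^j)+\theta^j(1+\|x\|),\qquad K(x):=3m+\tfrac12(1+\|x\|)+\tfrac14\bar\kappa\|x\|^2.$$

The first lemma is a weighted form of estimates in [1, Lemma 4.3 and Theorem 4.10].

**Lemma 4.1** *For every $x\in\mathbb R^n$,*

$$f(x^j)+(\sigma^j)^\top s^j\le\ell(x,\lambda^j)+\mu^jK(x). \tag{4.3}$$

*For every $(\bar x,\bar\lambda)\in\Omega$,*

$$\bar\lambda^\top w^j-c(\bar x)^\top\lambda^j+(\sigma^j-\bar\lambda)^\top s^j\le\mu^j\big(R^j(\bar x)-\kappa^j(x^j)^\top(x^j-\bar x)\big)\le\mu^jK(\bar x). \tag{4.4}$$

**Proof.** Use the convexity of $\ell(\cdot,\lambda^j)$, the first line of (4.1), and $\|x^j-x\|\le(1+\|x^j\|)(1+\|x\|)$. This gives

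$$\ell(x^j,\lambda^j)\le\ell(x,\lambda^j)+\theta^j\mu^j(1+\|x\|)-\kappa^j\mu^j(x^j)^\top(x^j-x).$$

The left side equals $f(x^j)+(\sigma^j)^\top s^j-(\sigma^j-\lambda^j)^\top s^j-(\lambda^j)^\top w^j$. By (4.1), the two subtracted products add up to at most $(1+\theta^j)\mu^j(m+e^\top\omega^j)$. Hence

$$f(x^j)+(\sigma^j)^\top s^j\le\ell(x,\lambda^j)+\mu^j\big(R^j(x)-\kappa^j(x^j)^\top(x^j-x)\big).$$

Since $(x^j)^\top(x^j-x)\ge-\|x\|^2/4$, the last parenthesis is at most $K(x)$, which proves (4.3). For (4.4), take $x=\bar x$ and use

$$f(\bar x)=\ell(\bar x,\bar\lambda)\le\ell(x^j,\bar\lambda)=f(x^j)+\bar\lambda^\top(s^j-w^j).\qquad\square$$

**Proposition 4.2** *Let $(\bar x,\bar\lambda)\in\Omega$ and $\rho:=\sum_i\bar\lambda_i/\underline\sigma_i$. The number of iterations at which some index is flagged is at most*

$$m\,\big\lceil\log_{1.1}\big(2K(\bar x)+4\rho\big)\big\rceil.$$

**Proof.** We claim that at every such iteration some flagged index satisfies

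$$\sigma_i^j<\big(2K(\bar x)+4\rho\big)\,\underline\sigma_i. \tag{4.5}$$

Since $\bar\lambda_i\le\rho\,\underline\sigma_i$, this is clear if a flagged index has $\sigma_i^j<\bar\lambda_i$.

Otherwise, every index $l$ with $\sigma_l^j<\bar\lambda_l$ is unflagged. By (4.2), the negative terms of $(\sigma^j-\bar\lambda)^\top s^j$ then add up to at least $-\frac32\rho\mu^j$. The first two terms of (4.4) are nonnegative, so every flagged $i$ satisfies

$$(\sigma_i^j-\bar\lambda_i)s_i^j\le\big(K(\bar x)+\tfrac32\rho\big)\mu^j.$$

The lower bound in (4.2) gives $\sigma_i^j-\bar\lambda_i<(2K(\bar x)+3\rho)\underline\sigma_i$, and (4.5) follows.

Each $\sigma_i^j$ starts at or above $\underline\sigma_i$ and is multiplied by at least $1.1$ whenever $i$ is flagged. Counting how often each index can be flagged while (4.5) holds gives the bound. $\square$

**Theorem 4.3** *Under Assumptions 2.1 and 2.2, Algorithm W has the following properties.*

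- (i) *If (1.1) is feasible, every limit point of $\{x^j\}$ solves it. If (C) holds as well, then $\{x^j\}$ is bounded and $s^j\to0$.*
- (ii) *The set $\Omega$ is nonempty if and only if $\{(x^j,\sigma^j)\}$ is bounded. Under (C), it is nonempty if and only if $\{\sigma^j\}$ is bounded.*
- (iii) *If $\Omega\ne\emptyset$, then $\sigma^j$ equals a constant $\sigma$ for large $j$, and $s^j=O(\mu^j)$. Every limit point $(x,\lambda)$ of the bounded sequence $\{(x^j,\lambda^j)\}$ lies in $\Omega$ and satisfies $\lambda\le\sigma-\underline\sigma$.*

**Proof.** For each $i$, either $\sigma_i^j\to\infty$, or $i$ is flagged finitely often and $s_i^j=O(\mu^j)$ by (4.2).

Let $x$ be feasible. Then (4.3) gives

$$f(x^j)+(\sigma^j)^\top s^j\le f(x)+\mu^jK(x). \tag{4.6}$$

Along any subsequence on which $x^j$ is bounded, $(\sigma^j)^\top s^j$ is bounded, so $s^j\to0$ by the alternative above. As $c(x^j)<s^j$, every limit point of $\{x^j\}$ is feasible. It is optimal because $x$ is an arbitrary feasible point in (4.6).

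Next, $f$ has an affine minorant, so (4.6) gives $\sigma_i^js_i^j=O(1+\|x^j\|)$. The same alternative shows that $s_i^j=o(1+\|x^j\|)$ for every $i$. Since $f(x^j)$ is bounded above, we get $h(x^j)\le O(1)+o(\|x^j\|)$. Under (C) this forces $\{x^j\}$ to be bounded, and (i) is proved.

Suppose that $\{\sigma^j\}$ is bounded. Then no index is flagged for large $j$. Hence $\sigma^j$ is eventually a constant $\sigma$, with $0<\lambda^j\le\sigma-\underline\sigma$ and $s^j=O(\mu^j)$. Passing to the limit in (4.1) shows that every limit point of $\{(x^j,\lambda^j)\}$ belongs to $\Omega$. Moreover, (4.3) at $x=0$ and $c(x^j)<s^j$ bound $h(x^j)$ from above, so $\{x^j\}$ is bounded under (C). This proves both "if" statements in (ii).

Finally, let $(\bar x,\bar\lambda)\in\Omega$. By Proposition 4.2, $\{\sigma^j\}$ is bounded and the preceding paragraph applies. It remains to bound $x^j$ in case (c) of Assumption 2.2. There, (4.4) gives

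$$\kappa\,(x^j)^\top(x^j-\bar x)\le R^j(\bar x)+\bar\lambda^\top s^j/\mu^j=O(1),$$

with $\kappa>0$, so $\{x^j\}$ is bounded. $\square$

The theorem applies to Algorithm A of [1], under the assumptions of that paper, when its tolerances are $o(\mu^j)$. Take $\omega^j=e$ and $\kappa^j=0$. On a feasible problem the sequence $\{x^j\}$ is bounded [1, Theorems 4.5 and 4.7], so its stopping test implies (4.1) for large $j$. Infeasible problems are covered by the same two theorems.

Some link between the tolerances and $\mu^j$ is needed. For $f=0$ and $c(x)=x^2$, the point $(x,s,\lambda)=(0,\mu^j/\sigma^j,\sigma^j-\underline\sigma/2)$ passes the test of [1] with tolerances $\mu^j$. It triggers an update at every iteration, although $\Omega\neq\emptyset$.

### 4.2 Convergence to the center

From now on $\Omega\ne\emptyset$, and $\sigma$ is the final penalty vector. For $p=(x,\lambda)$ let $t_i(p):=\lambda_i-c_i(x)$. On $\Omega$, this concave function equals $-c_i(x)$ for $i\in B$, equals $\lambda_i$ for $i\in N$, and vanishes for $i\in T$.

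With $p^j:=(x^j,\lambda^j)$ we have $t_i^j=t_i(p^j)+s_i^j$. Theorem 4.3 therefore gives

$$t_i^j\to0\quad\text{for } i\in T. \tag{4.7}$$

On the convex set $\Omega_\sigma:=\{p\in\Omega:\ t_i(p)>0\text{ for }i\in E,\ \lambda<\sigma\}$, define

$$G(p):=\sum_{i=1}^m\log(\sigma_i-\lambda_i)-\frac\kappa2\|x\|^2,\qquad Q_\omega(p):=\sum_{i\in E}\omega_i\log t_i(p)+G(p).$$

A *center* is a maximizer of $Q_e$ on $\Omega_\sigma$. In cases (a) and (b) of Assumption 2.2 we have $\kappa=0$. A center then consists of an analytic center of $\operatorname{opt}(P)$ and the $\sigma$-center of $\operatorname{opt}(D)$, as in [1, (4.7) and (4.8)].

The following example shows why weights are needed. Take $n=1$, $f=0$, $c_1(x)=x^2$ and $c_2(x)=-x$. Then $N=\{1\}$ and $T=\{2\}$, and the center has $\lambda_1=\sigma_1/2$. Solve (3.1) with $\nu=0$, $\omega_1=1$ and a fixed $\omega_2$. The equations give

$$\lambda_1s_1=\mu+\tfrac12(\mu\omega_2-\lambda_2s_2),\qquad(\sigma_1-\lambda_1)s_1=\mu.$$

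Hence $s_1\to0$ as $\mu\to0$, so $x\to0$, $\lambda_2=2\lambda_1x\to0$ and $\lambda_2s_2=o(\mu)$. It follows that $\lambda_1/(\sigma_1-\lambda_1)\to1+\omega_2/2$. The unweighted path thus ends at $\lambda_1=3\sigma_1/5$, and the bias disappears only as $\omega_2\to0$.

**Lemma 4.4** *Let $\phi_i$, $i\in E$, be increasing and strictly concave on $(0,\infty)$. All maximizers of $\sum_{i\in E}\phi_i(t_i(p))+G(p)$ on $\Omega_\sigma$ share the same $\lambda$ and the same $c(x)$. There is at most one maximizer under the condition*

**(U)** *$\kappa>0$, or (S) holds, or $f$ and $c$ are real analytic.*

**Proof.** Compare two maximizers $p$ and $p'$ with their midpoint. Strict concavity forces $t(p)=t(p')$, $\lambda=\lambda'$ and $\kappa(x-x')=0$, and hence $c(x)=c(x')$. This settles the case $\kappa>0$.

Every point of $[p,p']$ is a maximizer, so $f$ and $c$ are constant on $[x,x']$. Under (S) this implies $x=x'$. If the data are analytic and $x\ne x'$, they are constant on a whole line. This contradicts (C), which holds when $\kappa=0$. $\square$

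The next lemma shows that the weights of the indices in $E$ do not collapse.

**Lemma 4.5** *There is $\delta^*>0$, depending only on $f$, $c$, $\underline\sigma$ and $\bar\kappa$, such that for every $i\in E$,*

$$t_i^j\ge\delta^*\omega_i^j\ \text{ for large } j,\qquad\liminf_{j\to\infty}\omega_i^j\ge\min(1,\delta^*/\delta^k)\ \text{ for every } k.$$

**Proof.** We may assume $E\neq\emptyset$. By convexity there is $\tilde p=(\tilde x,\tilde\lambda)\in\Omega$ with $t_i(\tilde p)>0$ for all $i\in E$. Choose $\beta\in(0,1]$ with $\beta\tilde\lambda\le\underline\sigma$, and set

$$\delta^*:=\frac{\beta}{2K(\tilde x)}\min_{i\in E}t_i(\tilde p).$$

Theorem 4.3 provides a multiplier $\lambda'\le\sigma-\underline\sigma$. The multiplier $\bar\lambda:=(1-\beta)\lambda'+\beta\tilde\lambda$ then satisfies $\beta\tilde\lambda\le\bar\lambda\le\sigma$. Once $\sigma^j=\sigma$, all terms on the left of (4.4) at $(\tilde x,\bar\lambda)$ are nonnegative. Therefore

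$$\beta\tilde\lambda_iw_i^j\le\mu^jK(\tilde x),\qquad-c_i(\tilde x)\lambda_i^j\le\mu^jK(\tilde x).$$

Since $w_i^j\lambda_i^j\ge\mu^j\omega_i^j/2$, we obtain $\lambda_i^j\ge\delta^*\omega_i^j$ for $i\in N$ and $w_i^j\ge\delta^*\omega_i^j$ for $i\in B$. This is the first assertion.

Let $b:=\min(1,\delta^*/\delta^k)$. For large $j$, Step 3 now gives $\omega_i^{j+1}\ge\sqrt{b\,\omega_i^j}$, that is, $\omega_i^{j+1}/b\ge(\omega_i^j/b)^{1/2}$. Iterating this inequality yields $\liminf\omega_i^j\ge b$. $\square$

**Lemma 4.6** *Suppose that $(p^j,\omega^j)\to(p^*,\omega^*)$ along a subsequence, with $\omega_i^*=0$ for $i\in T$. Then $p^*\in\Omega_\sigma$ and $\omega_i^*>0$ for $i\in E$. Moreover, for all $\bar p\in\Omega_\sigma$,*

$$\sum_{i\in E}\omega_i^*\,\frac{t_i(\bar p)-t_i(p^*)}{t_i(p^*)}+\nabla G(p^*)^\top(\bar p-p^*)\le0. \tag{4.8}$$

*In particular, $p^*$ maximizes $Q_{\omega^*}$ on $\Omega_\sigma$.*

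**Proof.** The first two claims follow from Theorem 4.3 and Lemma 4.5. Along the subsequence, (4.1) gives

$$\frac{w_i^j}{\mu^j}\to\frac{\omega_i^*}{t_i(p^*)}\ \ (i\in N),\qquad\frac{\lambda_i^j}{\mu^j}\to\frac{\omega_i^*}{t_i(p^*)}\ \ (i\in B),\qquad\frac{s_i^j}{\mu^j}\to\frac1{\sigma_i-\lambda_i^*}\ \ (1\le i\le m).$$

Also $R^j(\bar x)\to m+\sum_{i\in E}\omega_i^*$; this is where $\omega_T^*=0$ is used. Recall that $\bar\lambda_i=0$ outside $N$ and $c_i(\bar x)=0$ outside $B$. Divide the first inequality of (4.4) by $\mu^j$ and pass to the limit:

$$\sum_{i\in E}\omega_i^*\frac{t_i(\bar p)}{t_i(p^*)}+\sum_{i=1}^m\frac{\sigma_i-\bar\lambda_i}{\sigma_i-\lambda_i^*}+\kappa(x^*)^\top(x^*-\bar x)\le m+\sum_{i\in E}\omega_i^*.$$

This is (4.8). By concavity of the logarithm and of $G$, the left side of (4.8) is at least $Q_{\omega^*}(\bar p)-Q_{\omega^*}(p^*)$. $\square$

We can now state the main result. We write $\log^{[k]}$ and $\exp^{[k]}$ for $k$-fold iterates. The o-minimal structure $\mathbb R_{\mathrm{an}}$ defines all semialgebraic functions and the restrictions of real analytic functions to closed balls. The structure $\mathbb R_{\mathrm{an},\exp}$ also defines $\exp$ and $\log$.

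Both structures are closed under first-order definitions, and hence under derivatives and suprema. A real function of one variable definable in $\mathbb R_{\mathrm{an}}$ is bounded by some $y^k$ for large $y$. One definable in $\mathbb R_{\mathrm{an},\exp}$ is bounded by some $\exp^{[k]}(y)$ for large $y$ [7, 8].

**Theorem 4.7** *Let Assumptions 2.1 and 2.2 hold, and let $\Omega\ne\emptyset$. Suppose that one of the following conditions is met.*

- (i) *$\delta^j=\delta$ for all $j$, with $\delta\le\delta^*$.*
- (ii) *$\delta^j\to0$ and strict complementarity holds.*
- (iii) *$\delta^j\to0$, $(\mu^j)^\alpha/\delta^j\to0$ for every $\alpha>0$, and each of $f,c_1,\dots,c_m$ is real analytic or semialgebraic.*
- (iv) *$\delta^j\to0$, $\delta^j\log^{[k]}(1/\mu^j)\to\infty$ for every $k$, and the restrictions of $f$ and $c$ to closed balls are definable in $\mathbb R_{\mathrm{an},\exp}$.*

*Then every limit point of the bounded sequence $\{(x^j,\lambda^j)\}$ is a center, and $\{\lambda^j\}$ and $\{c(x^j)\}$ converge. Under (U), in particular under (S), the center $(x^*,\lambda^*)$ is unique and $z^j\to(x^*,0,\lambda^*)$.*

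**Proof.** In all four cases $\delta^k\le\delta^*$ for some $k$, so Lemma 4.5 gives $\omega_i^j\to1$ for $i\in E$. By Lemmas 4.6 and 4.4, it is enough to show that $\omega_i^j\to0$ for $i\in T$. For this we prove that $t_i^j=o(\delta^j)$ for $i\in T$. In case (i) this is (4.7), and in case (ii) the set $T$ is empty.

For cases (iii) and (iv), let $\mathcal B$ be a closed ball containing every $p^j$, and put

$$g(p):=\sum_{i\in T}|t_i(p)|,\qquad\varrho(p):=\|\nabla_x\ell(x,\lambda)\|+\|\min(\lambda,-c(x))\|.$$

The zero set of $\varrho$ is $\Omega$, on which $g$ vanishes. By compactness,

$$H(y):=\sup\{1/\varrho(p):p\in\mathcal B,\ g(p)\ge1/y\}$$

is finite for $y>0$, with the convention $\sup\emptyset=0$. This function is definable in $\mathbb R_{\mathrm{an}}$ in case (iii), and in $\mathbb R_{\mathrm{an},\exp}$ in case (iv).

We have $|\min(\lambda_i^j,-c_i(x^j))|\le\sqrt{\lambda_i^jw_i^j}+s_i^j$, so (4.1) gives $\varrho(p^j)=O(\sqrt{\mu^j})$. Also $g(p^j)\to0$, and $1/\varrho(p^j)\le H(1/g(p^j))$ whenever $g(p^j)>0$. The growth bounds on $H$ therefore give, for some $k\geq1$,

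$$g(p^j)=O\big((\mu^j)^{1/(2k)}\big)\ \text{ in case (iii)},\qquad g(p^j)=O\big(1/\log^{[k]}(1/\mu^j)\big)\ \text{ in case (iv)}.$$

In both cases $t_i^j\le g(p^j)+s_i^j=o(\delta^j)$ for $i\in T$. $\square$

The schedule $\delta^j=1/\log(2+1/\mu^j)$ meets the requirements on $\delta^j$ in (ii) and (iii). The schedule $\delta^j=1/(1+\log^*(1/\mu^j))$, where $\log^*$ is the iterated logarithm, meets those in (ii), (iii) and (iv). Neither uses any knowledge of the problem. Case (ii) already gives the conclusion of [1, Theorem 4.10] without the Slater condition.

The constant $\delta^*$ is generally unknown, so we also describe what happens for an arbitrary fixed threshold $\delta$. Define

$$\Phi(t):=\begin{cases}2\sqrt{t/\delta}-2&\text{if }0<t\le\delta,\\ \log(t/\delta)&\text{if }t\ge\delta,\end{cases}\qquad\Psi(p):=\sum_{i\in E}\Phi(t_i(p))+G(p).$$

**Theorem 4.8** *Let Assumptions 2.1 and 2.2 hold, let $\Omega\ne\emptyset$, and let $\delta^j=\delta>0$ for all $j$. Then every limit point of $\{(x^j,\lambda^j)\}$ maximizes $\Psi$ on $\Omega_\sigma$, and $\{\lambda^j\}$ and $\{c(x^j)\}$ converge. Under (U), the whole sequence $\{z^j\}$ converges.*

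**Proof.** The function $\Phi$ is $C^1$, increasing and strictly concave, with $t\Phi'(t)=\min(1,\sqrt{t/\delta})$. This last expression is nondecreasing, so $\Phi$ is a convex function of $\log t$. Thus

$$\Phi(t)-\Phi(t')\ge t'\Phi'(t')\,(\log t-\log t')\qquad(t,t'>0). \tag{4.9}$$

By (4.7), $\omega_i^j\to0$ for $i\in T$. Lemma 4.6 then shows that the compact set $\mathcal L$ of limit points of $\{p^j\}$ lies in $\Omega_\sigma$.

Let $p^*$ *minimize* $\Psi$ on $\mathcal L$. Choose a subsequence along which $p^j\to p^*$ and $p^{j-1}\to p'\in\mathcal L$. Along it $\omega^j\to\omega^*$, where $\omega_i^*=t_i(p')\Phi'(t_i(p'))$ for $i\in E$. The choice of $p^*$, inequality (4.9) and Lemma 4.6 give

$$0\ge\Psi(p^*)-\Psi(p')\ge Q_{\omega^*}(p^*)-Q_{\omega^*}(p')\ge0.$$

So $p'$ also maximizes $Q_{\omega^*}$, and Lemma 4.4 gives $t(p')=t(p^*)$. Hence $\omega_i^*/t_i(p^*)=\Phi'(t_i(p^*))$ for $i\in E$.

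Substituting this into (4.8) and using the concavity of $\Phi$ and $G$, we obtain $\Psi(\bar p)\le\Psi(p^*)$ for all $\bar p\in\Omega_\sigma$. The minimum of $\Psi$ on $\mathcal L$ is therefore its maximum on $\Omega_\sigma$, so every point of $\mathcal L$ is a maximizer. The remaining claims follow from Lemma 4.4. $\square$

## 5 A limitation common to all local methods

Theorem 4.7 asks either for a small threshold or for some regularity of the problem. We show that no algorithm can dispense with every condition of this kind.

Let $\mathcal F$ be the set of convex $C^\infty$ functions $F:\mathbb R^3\to[0,\infty)$ whose partial derivatives of each positive order are bounded. For $F\in\mathcal F$, consider

$$\min F(x)\quad\text{subject to}\quad x_1^2-1\le0,\quad x_2^2-2x_2\le0,\quad x_3^2-1\le0. \tag{$P_F$}$$

Every such problem has Lipschitz gradients and satisfies (S) and the Slater condition. Its optimal set has a unique analytic center.

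A *local method* consists of a probability space and, for each $F\in\mathcal F$, two sequences of random vectors in $\mathbb R^3$: the evaluation points $y^k(F)$ and the current iterates $x^k(F)$. We require the following for each outcome and each $k\ge0$.

> If $F'$ coincides with $F$ near $y^1(F),\dots,y^k(F)$, then $y^i(F')=y^i(F)$ and $x^i(F')=x^i(F)$ for $i\le k+1$.

The method may thus use exact derivatives of all orders, random choices and unlimited computation between evaluations.

**Theorem 5.1** *Suppose that a local method converges almost surely to the analytic center of the optimal set whenever $F\in\mathcal F$ and $(P_F)$ is strictly complementary. Then for every $\beta\in(0,1)$ there is $F\in\mathcal F$ such that $\{x^k(F)\}$ fails to converge with probability at least $1-\beta$. In particular, no local method converges almost surely to the analytic center for all $F\in\mathcal F$.*

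The proof relies on an operation that we call a *cut*. Let $|F|_r:=|F(0)|+\sum_{1\le|\alpha|\le r}\sup|\partial^\alpha F|$.

**Lemma 5.2** *Let $F\in\mathcal F$ be positive on a compact set $\mathcal K$, let $l$ be affine, and let $r\ge1$. There is $F'\in\mathcal F$ such that*

$$F'\ge F,\qquad F'=F\text{ on }\mathcal K,\qquad\{F'=0\}=\{F=0\}\cap\{l\le0\},\qquad|F'-F|_r\le2^{-r}.$$

**Proof.** Integrating a bump function twice gives a convex $C^\infty$ function $q$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, satisfies $q'\le1$, and has $q''$ of compact support. Choose $R>0$ such that $l\le RF$ on $\mathcal K$, and put

$$F':=F+\varepsilon\,q(l-RF),\qquad0<\varepsilon\le1/R.$$

The map $(a,b)\mapsto a+\varepsilon q(b-Ra)$ is convex, and nondecreasing in $a$. Hence $F'$ is convex. By the chain rule, all derivatives of positive order of $q(l-RF)$ are bounded. So $F'\in\mathcal F$, and the last property holds for small $\varepsilon$. The other three are immediate. $\square$

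In any sequence of cuts, we perform the $r$th cut with parameter $r$. An infinite sequence of cuts then converges to an element of $\mathcal F$. Since the functions increase, the zero set of the limit is the intersection of the successive zero sets.

**Proof of Theorem 5.1.** A *stage* consists of:

- a function $F\in\mathcal F$ with zero set $Z\times I$, where $Z\subset\mathbb R^2$ and $I\subset[-\frac12,\frac12]$ is a compact interval of positive length;
- a compact set $\mathcal K\subset\{F>0\}$ and a counter $k\ge0$;
- an event $A$ of probability greater than $1-\beta$, on which $y^1(F),\dots,y^k(F)\in\operatorname{int}\mathcal K$.

On $A$, every function that agrees with $F$ on $\mathcal K$ produces the same first $k+1$ evaluation points and iterates. Two cuts applied to $F=0$ give an initial stage, with $Z=\mathbb R^2$, $I=[-\frac12,\frac12]$, $\mathcal K=\emptyset$, $k=0$ and $A$ the sure event.

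*Advancing a stage.* The interval $I$ contains arbitrarily many disjoint compact intervals of positive length. For one of them, say $I'$, the event $A\cap\{y_3^{k+1}(F)\notin I'\}$ still has probability greater than $1-\beta$. Two cuts produce $F'$, equal to $F$ on $\mathcal K$, with zero set $Z\times I'$.

On the event just defined, $y^{k+1}(F')=y^{k+1}(F)$ belongs to the open set $\{F'>0\}$. Exhaust this set by compact sets. We find a compact $\mathcal K'$ with $\mathcal K\subset\mathcal K'\subset\{F'>0\}$, and an event $A'\subset A$ of probability greater than $1-\beta$, on which $y^{k+1}(F')\in\operatorname{int}\mathcal K'$. This is a stage with counter $k+1$.

*Phase $j$, for $j=1,2,\dots$* Cut the current stage with

$$l_j(x):=x_2-8^{-j}\big(2+(-1)^jx_1\big).$$

Then, provisionally, advance it infinitely many times. Let $\tilde F_j\in\mathcal F$ be the limit, and let $I_\infty\ne\emptyset$ be the intersection of the intervals. Put $\eta:=8^{-j}$ and $\xi:=(-1)^jx_1$. For $|x_1|\le1$, the inequality $l_j\le0$ implies $l_i\le0$ for all $i<j$. So the optimal set of $(P_{\tilde F_j})$ is

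$$\{x:\ |\xi|\le1,\ \ 0\le x_2\le\eta(2+\xi),\ \ x_3\in I_\infty\}.$$

It contains strictly feasible points, and the problem is therefore strictly complementary.

Since $\eta(2+\xi)\le\frac38$, the analytic center has $x_2=\eta(2+\xi)$. Its coordinate $\xi$ maximizes the concave function

$$\log(1-\xi^2)+\log(2+\xi)+\log\big(2-\eta(2+\xi)\big).$$

The derivative at $\xi=\frac16$ is at least $-\frac{12}{35}+\frac6{13}-\frac1{13}>0$. Hence the analytic center satisfies $(-1)^jx_1>\frac16$. By hypothesis, there is an integer $k_j$, larger than the counter at the start of the phase, such that

$$\mathbb P\big((-1)^jx_1^{k_j}(\tilde F_j)\le\tfrac16\big)\le2^{-j}. \tag{5.1}$$

End the phase at the stage with counter $k_j$ and discard the later advances. Let $\mathcal K_j$ and $A_j$ be the compact set and the event of that stage.

*Conclusion.* The retained cuts converge to some $F\in\mathcal F$. It agrees with $\tilde F_j$ on $\mathcal K_j$, so $x^{k_j}(F)=x^{k_j}(\tilde F_j)$ on $A_j$. The events $A_j$ decrease, and their intersection has probability at least $1-\beta$. By (5.1) and the Borel–Cantelli lemma, almost surely on this intersection we have $(-1)^jx_1^{k_j}(F)>\frac16$ for all large $j$. The iterates then do not converge. $\square$

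## 6 Concluding remarks

With adaptive weights and under property (C), the existence of a multiplier replaces the Slater condition, and it is exactly the condition for bounded penalty parameters. Strict complementarity is replaced by a small threshold, or by a slowly vanishing one for the classes of Theorem 4.7. Since no interior point is required, linear equality constraints can be written as pairs of inequalities.

Theorem 5.1 explains why there are two kinds of threshold. On the problems $(P_F)$, a fixed $\delta$ guarantees convergence, but reaches the center only if $\delta$ is small enough for the problem at hand. A vanishing $\delta$ reaches the center of every strictly complementary problem, but cannot converge on all the others. No local method offers both guarantees.

We have not established a rate for the convergence to the center, nor extended the superlinear rate of the inner iterations in [1] to the weighted case. Neither is used above.

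## A Merit function properties

**Proof of Proposition 3.1.** System (3.2) is square. For a solution of the homogeneous system,

$$(d^x)^\top Md^x=-(d^\lambda)^\top\nabla c^\top d^x=(d^u)^\top d^v=-(d^u)^\top U^{-1}Vd^u.$$

Hence $d^x=0$ and $d^u=0$, then $d^v=0$, and so $d=0$. This proves existence and uniqueness.

The directional derivative of $\varphi$ along the solution of (3.2) is

$$(\nabla f+\nu x)^\top d^x+\sigma^\top d^s-(U^{-1}\pi)^\top d^u.$$

The second equation of (3.2) gives $U^{-1}\pi=v+d^v+U^{-1}Vd^u$. The first gives

$$(v+d^v)^\top d^u=\sigma^\top d^s-\big(\nabla c\,(\lambda+d^\lambda)\big)^\top d^x=\sigma^\top d^s+(\nabla f+\nu x+Md^x)^\top d^x.$$

So the derivative of $\varphi$ is $-(d^x)^\top Md^x-(d^u)^\top U^{-1}Vd^u$.

The derivative of $u_lv_l$ along $d$ is $\pi_l-u_lv_l$. That of $u_lv_l-\pi_l\log(u_lv_l)$ is therefore $-(\pi_l-u_lv_l)^2/(u_lv_l)$, which proves (3.3).

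If (3.3) vanishes, then $d^x=0$, $d^u=0$ and $Uv=\pi$, whence $d^v=0$ and $d=0$. When $d=0$, system (3.2) reduces to (3.1). $\square$

**Lemma A.1** *Under the hypotheses of Proposition 3.2, $L(\cdot,\lambda)$ is strongly convex, uniformly for $\lambda$ in compact subsets of $(0,\infty)^m$. The level sets of $\psi$ are compact subsets of $\mathcal Z_\sigma$.*

**Proof.** The first claim is clear if $\nu>0$. Under (S), choose $\beta\in(0,1]$ such that $\lambda\ge\beta\hat\lambda$ on the given compact set. Then $L(\cdot,\lambda)-\beta\ell(\cdot,\hat\lambda)$ is convex, and the claim follows.

With $\tilde v:=\frac12(\sigma,\sigma)$, we have

$$\psi(z)=L(x,\sigma/2)+\sum_l(\tilde v_lu_l-\pi_l\log u_l)+\tau\sum_l\big(u_lv_l-\pi_l\log(u_lv_l)\big).$$

Each term is bounded below, so each is bounded above on a level set. There, $x$ is bounded, and all $u_l$ and $u_lv_l$ lie in a compact subset of $(0,\infty)$. The same is then true of $v_l$. Continuity of $\psi$ completes the proof. $\square$

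## B Convergence of Algorithm $\mathrm W_{\sigma,\pi}$

We use the following consequence of [5, Theorem 2.1].

**Lemma B.1** [5] *Let $\{M_k\}$ be generated from a symmetric positive definite matrix by BFGS updates with pairs $(\Delta_k,\gamma_k)$, $\Delta_k\ne0$. Suppose that $\gamma_k^\top\Delta_k\ge b_1\|\Delta_k\|^2$ and $\gamma_k^\top\Delta_k\ge b_2\|\gamma_k\|^2$ for positive constants $b_1$ and $b_2$. Then there is $b_3>0$ such that, for infinitely many $k$,*

$$\Delta_k^\top M_k\Delta_k\ge b_3\|\Delta_k\|^2\quad\text{and}\quad b_3\|M_k\Delta_k\|\le\|\Delta_k\|.$$

**Proof of Proposition 3.2.** The line search is finite by Proposition 3.1. By Lemma A.1, the iterates remain in a compact level set $\mathcal S\subset\mathcal Z_\sigma$. Uniform strong convexity and local Lipschitz continuity of the gradients show that $\gamma^\top\Delta/\|\Delta\|^2$ is bounded away from zero and that $\|\gamma\|/\|\Delta\|$ is bounded. The updates therefore preserve positive definiteness and satisfy the hypotheses of Lemma B.1.

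Suppose that the algorithm does not stop. Call an iteration *good* if

$$(d^x)^\top Md^x\ge b_3\|d^x\|^2\quad\text{and}\quad b_3\|Md^x\|\le\|d^x\|.$$

There are infinitely many good iterations. This follows from Lemma B.1 if there are infinitely many updates. Otherwise $d^x=0$ eventually, and any $b_3>0$ will do.

On $\mathcal S$, the vectors $u$ and $v$ are bounded and bounded away from zero. Moreover, $\|d^s\|\le\|d^u\|$ and $d^v=U^{-1}(\pi-Uv-Vd^u)$. So (3.3) gives a constant $b_4>0$ such that, at good iterations,

$$-\nabla\psi(z)^\top d\ge b_4\|d\|^2.$$

In particular, these directions are bounded by some constant $D$.

Choose $r>0$ such that the closed $r$-neighborhood of $\mathcal S$ lies in $\mathcal Z_\sigma$, and let $\Lambda$ be a Lipschitz constant of $\nabla\psi$ on it. At a good iteration, every $\alpha\le\min\big(r/D,\,2(1-\zeta)b_4/\Lambda\big)$ passes the test of Step 2. The accepted step lengths are thus bounded away from zero, and $\psi$ decreases by at least a fixed multiple of $\|d\|^2$.

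Since $\psi$ is bounded below and never increases, $d\to0$ along the good iterations. Then $Md^x\to0$ as well, and (3.2) yields $\nabla_xL\to0$ and $Uv\to\pi$ along them. $\square$

## References

[1] P. Armand. A quasi-Newton penalty barrier method for convex minimization problems. Rapport de recherche 2002-01, LACO, Université de Limoges, 2002.

[2] P. Armand, J. Ch. Gilbert, and S. Jan-Jégou. A feasible BFGS interior point algorithm for solving convex minimization problems. *SIAM J. Optim.*, 11:199–222, 2000.

[3] P. Armand, J. Ch. Gilbert, and S. Jan-Jégou. A BFGS-IP algorithm for solving strongly convex optimization problems with feasibility enforced by an exact penalty approach. *Math. Program.*, 92:393–424, 2002.

[4] S. Bakhtiari and A. L. Tits. A simple primal-dual feasible interior-point method for nonlinear programming with monotone descent. *Comput. Optim. Appl.*, 25:17–38, 2003.

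[5] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

[6] A. De Marchi and A. Themelis. A penalty barrier framework for nonconvex constrained optimization. arXiv:2406.09901, 2024.

[7] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85:19–56, 1994.

[8] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

[9] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.*, 9:14–32, 1998.

[10] J. Ch. Gilbert, C. C. Gonzaga, and E. Karas. Examples of ill-behaved central paths in convex optimization. *Math. Program.*, 103:63–94, 2005.

[11] G. Haeser, O. Hinder, and Y. Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. *Math. Program.*, 186:257–288, 2021.

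[12] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.*, 12:1090–1099, 2002.

[13] D. R. Hunter and K. Lange. A tutorial on MM algorithms. *Amer. Statist.*, 58:30–37, 2004.

[14] A. N. Iusem, B. F. Svaiter, and J. X. da Cruz Neto. Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. *SIAM J. Control Optim.*, 37:566–588, 1999.

[15] L. McLinden. An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. *Pacific J. Math.*, 88:101–161, 1980.

[16] R. D. C. Monteiro and F. Zhou. On the existence and convergence of the central path for convex programming and some duality results. *Comput. Optim. Appl.*, 10:51–77, 1998.

[17] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

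[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[19] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1:97–116, 1976.
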